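\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\sn}[1]{\|#1\|_{L^\infty}}

\title{A Counting Proof of Sup-Norm Convergence for Deep Neural Network Regression by Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

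\begin{document}

\begin{abstract}
We give a short proof of Imaizumi's sup-norm risk bound for deep neural networks trained adversarially on preprocessed outputs. The original proof compares the empirical and population adversarial norms by empirical process theory. We show that this comparison is unnecessary. Once every cell of a fixed grid receives its share of the covariates, the empirical adversarial norm is equivalent to the sup-norm for all functions at once, and the triangle inequality finishes the statistical argument. As in the original, the approximation rate of ReLU networks is quoted from the literature. The resulting bound is stronger: it has no network complexity term, it depends better on the perturbation radius, and it holds for every sample size $n\ge2$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns uniform estimation of a regression function. The data are independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)\in[0,1]^d\times\R$, each distributed as
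\begin{align}
    Y=f^*(X)+\xi,\qquad X\sim P_X, \label{def:model}
\end{align}
where $\xi$ is a centered noise of finite variance, independent of $X$. An estimator $\hat f$ of $f^*$ is judged by its $L^\infty$-risk $\Ep[\sn{\hat f-f^*}^2]$. We give an elementary proof of the bound on this risk that Imaizumi \cite{Ima23} obtained for adversarially trained deep networks.

\subsection{Background and Question}

The minimax sup-norm rate over H\"older classes goes back to \cite{Sto82}. For deep networks, most of the theory concerns the $L^2$-risk of least squares, as in \cite{SH20,KL21}. Sup-norm results are fewer. \cite{SHZ24} treats univariate least squares under a Lipschitz constraint by local perturbations of the estimator, and \cite{Pen26a} extends that method to general model classes, including constrained and regularized ReLU networks. \cite{Pen26b} adapts it to adversarial training of univariate shallow networks without preprocessing. \cite{PY24} determines minimax sup-norm rates when the test input is perturbed.

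The estimator of \cite{Ima23} is built in two stages. A pilot estimate $\hat Y$ of $f^*$ is formed, with $L^\infty$-risk at most $\zeta_n^2$. Then a network $\hat f$ of depth $L$ and width $W$ is fitted to $\hat Y$ under worst-case input perturbations of radius $h$. For a $\beta$-H\"older $f^*$, the main theorem \cite[Theorem 3]{Ima23} states that
\begin{align}
    \Ep\bigl[\sn{\hat f-f^*}^2\bigr]\le Ch^{-d}\left(\frac{(WL)^2\log(WL)\log n}{n}+(WL)^{-4\beta/d}+h^{-d}\zeta_n^2\right) \label{ineq:original}
\end{align}
for all sufficiently large $n$. The other works above concern different estimators, and we know of no proof of \eqref{ineq:original} besides the original one.

That proof first bounds the sup-norm by a population adversarial norm. It passes to the empirical norm using a ghost sample, Bernstein's inequality and uniform covering numbers, which it controls through the VC-dimension of ReLU networks. It then bounds a cross term with the preprocessing error and solves a quadratic inequality for the risk. Besides an approximation theorem, this takes nine auxiliary statements \cite[Propositions 8, 12 and Lemmas 9--11, 15--18]{Ima23}. We therefore ask:
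\begin{center}
    \textit{Does the proof of \eqref{ineq:original} need any control of the complexity of the network class?}
\end{center}

\subsection{This Study}

It does not. An error at a single point $x$ is charged to every observation within distance $h$ of $x$. It is therefore enough to know that every $x$ has at least of order $nh^d$ such observations, and this is a statement about the covariates alone. We obtain the following.
\begin{itemize}
    \item[(i)] We prove \eqref{ineq:original} from one binomial tail bound, the triangle inequality, and the approximation rate of ReLU networks. No result of \cite{Ima23} is used.
    \item[(ii)] The proof removes the factor $(WL)^2\log(WL)$ and the inner factor $h^{-d}$ from \eqref{ineq:original}. Hence, for fixed $h$, arbitrarily large networks attain the rate of the preprocessing.
    \item[(iii)] The same argument covers general losses and Besov smoothness.
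\end{itemize}

The ingredients have precedents. That an adversarial average dominates a multiple of $h^d$ times the supremum is Imaizumi's observation, made for the population measure \cite[Lemmas 5 and 15]{Ima23}. Counting observations in cells is classical for local averaging estimators \cite{Sto82,GKKW02}, and \cite{XM12} uses cell counts in place of the complexity of a hypothesis class. Our triangle inequality step is the usual one for minimum-distance estimators. What we add is to prove the domination directly for the empirical measure and to apply it to $\hat f-\hat Y$ rather than to $\hat f-f^*$. The first change removes the empirical process, and the second removes the cross term.

\subsection{Organization}

Sections \ref{sec:setting} and \ref{sec:estimator} fix the setting and the estimator. Section \ref{sec:main} states the results and explains the argument, Section \ref{sec:applications} gives two extensions, and Section \ref{sec:conclusion} discusses the outcome. The proof of the main result is in Appendix \ref{app:main}, with the approximation theorem stated in Appendix \ref{app:support}.

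\subsection{Notation}

We write $\sn g=\sup_{x\in[0,1]^d}|g(x)|$, and $\|\cdot\|_p$ for the $\ell_p$-norm on $\R^d$. For a multi-index $b$, $\partial^b$ is the corresponding partial derivative, of order $\|b\|_1$. The symbol $C_w$ stands for a finite positive constant that depends only on $w$ and may change between occurrences. Logarithms are natural.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Nonparametric Regression}

We work in the model \eqref{def:model}, in the setting of \cite{Ima23}.

\begin{assumption}\label{asmp:density}
    For some $c_X>0$, the law $P_X$ has a density that is at least $c_X$ on $[0,1]^d$.
\end{assumption}

Fix $B\ge1$. For $\beta>0$, the H\"older ball $\mH^\beta$ consists of the $\lfloor\beta\rfloor$ times partially differentiable functions on $[0,1]^d$ with
\begin{align*}
    \sum_{\|b\|_1<\lfloor\beta\rfloor}\sn{\partial^bf}+\sum_{\|b\|_1=\lfloor\beta\rfloor}\sup_{x\ne x'}\frac{|\partial^bf(x)-\partial^bf(x')|}{\|x-x'\|_\infty^{\beta-\lfloor\beta\rfloor}}\le B.
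\end{align*}

\begin{assumption}\label{asmp:holder}
    $f^*\in\mH^\beta$ for some $\beta>0$, and $\sn{f^*}\le B$.
\end{assumption}

The second condition follows from the first when $\beta\ge1$. For $\beta<1$, see Remark \ref{rem:conventions}.

\subsection{Deep Neural Network Model}

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. A network with $L$ layers is a function $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$, where the maps $A_\ell:\R^{W_\ell}\to\R^{W_{\ell+1}}$ are affine, $W_1=d$ and $W_{L+1}=1$. It has $L-1$ hidden layers. Let $\mF(L,W)$ be the set of such networks $f$ with $\max_\ell W_\ell\le W$ and $\sn f\le B$. The weights are unrestricted.

\section{Adversarial Training Estimator for Regression}\label{sec:estimator}

For $h\in(0,1)$ and $p\in[1,\infty]$, the perturbations allowed at $x$ form the set
\begin{align*}
    \Delta_h^p(x)=\{x'\in[0,1]^d:\|x-x'\|_p\le h\}.
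\end{align*}
Given a random function $\hat Y:[0,1]^d\to\R$, called the preprocessed output, the estimator of \cite{Ima23} is any measurable choice of
\begin{align}
    \hat f\in\argmin_{f\in\mF(L,W)}R_n(f),\qquad R_n(f)=\frac1n\sum_{i=1}^n\sup_{x'\in\Delta_h^p(X_i)}\bigl(\hat Y(x')-f(x')\bigr)^2. \label{def:fhat}
\end{align}

\begin{assumption}\label{asmp:preprocess}
    $\hat Y$ is continuous, and $\Ep[\sn{\hat Y-f^*}^2]\le\zeta_n^2$ for a sequence $\zeta_n\to0$.
\end{assumption}

The function $\hat Y$ may depend in any way on the observations used in \eqref{def:fhat}.

\section{Main Result: $L^\infty$-Risk Analysis}\label{sec:main}

\subsection{Consistency}

We begin with the qualitative statement. It gives \cite[Theorem 2]{Ima23}, with no limit on how fast the width may grow.

\begin{theorem}\label{thm:consistency}
    Suppose that Assumptions \ref{asmp:density} and \ref{asmp:preprocess} hold, and that $f^*$ is continuous with $\sn{f^*}\le B$. Fix $h$, take $L=3$, and let $W\to\infty$ as $n\to\infty$. Then $\Ep[\sn{\hat f-f^*}^2]\to0$.
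\end{theorem}

\subsection{Non-Asymptotic Bound and Convergence Rate}

The following is the main theorem.

\begin{theorem}\label{thm:main}
    Suppose that Assumptions \ref{asmp:density}--\ref{asmp:preprocess} hold. There are $L_0,W_0\ge2$, depending only on $d$ and $\beta$, such that for all $L\ge L_0$, $W\ge W_0$, $h\in(0,1)$, $p\in[1,\infty]$ and $n\ge2$, the estimator \eqref{def:fhat} satisfies
    \begin{align}
        \Ep\bigl[\sn{\hat f-f^*}^2\bigr]\le C_{c_X,d,B,\beta}\,h^{-d}\left(\frac{\log n}{n}+(WL)^{-4\beta/d}+\zeta_n^2\right). \label{ineq:main}
    \end{align}
    In particular, \eqref{ineq:original} holds for every $n\ge2$.
\end{theorem}

\begin{remark}\label{rem:conventions}
    We have made explicit two conditions that \cite{Ima23} uses in its proof but does not repeat in its theorem. Without either one, \eqref{ineq:original} is false, as one sees by taking $\hat Y=f^*$ and letting first $n$ and then $WL$ tend to infinity.

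    The first is $\sn{f^*}\le B$, assumed in \cite[Lemma 10]{Ima23}. For $\beta<1$, the constant $2B$ belongs to $\mH^\beta$ and is at distance at least $B$ from every $\mF(L,W)$. The second is a minimal depth and width, which enters through \cite[Lemma 20]{Ima23}. Networks with $L=1$ are affine, and networks with $W=d=1$ are monotone. Proposition \ref{prop:oracle} below holds for every architecture.
\end{remark}

Since no term of \eqref{ineq:main} grows with $WL$, there is no trade-off to balance.

\begin{corollary}\label{cor:rate}
    In the setting of Theorem \ref{thm:main}, fix $h$ and suppose that $\zeta_n^2=O(n^{-2\beta/(2\beta+d)}\log^{\beta^*}n)$ with $\beta^*\ge0$. If $WL\ge cn^{d/(4\beta+2d)}$ for some $c>0$, then
    \begin{align*}
        \Ep\bigl[\sn{\hat f-f^*}^2\bigr]=O\bigl(n^{-2\beta/(2\beta+d)}\log^{\beta^*}n\bigr).
    \end{align*}
\end{corollary}

In \cite[Corollary 4]{Ima23}, the order of $WL$ is prescribed and the exponent of the logarithm is $\max\{2,\beta^*\}$. Here no logarithm is lost: if $\hat Y$ attains the minimax rate $(\log n/n)^{2\beta/(2\beta+d)}$ of \cite{Sto82}, then so does $\hat f$.

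\subsection{Proof Overview}

Throughout, we put
\begin{align*}
    \mu=c_X\left(\frac{h}{2d}\right)^d\in(0,1).
\end{align*}
The first step is the following lemma, proved by counting the covariates in the cells of a grid. Each cell has probability at least $\mu$.

\begin{lemma}\label{lem:count}
    Under Assumption \ref{asmp:density}, there is an event $\mE$ with $\Pr(\mE^c)\le\mu^{-1}e^{-n\mu/8}$ on which every function $G:[0,1]^d\to[0,\infty)$ satisfies
    \begin{align*}
        \frac1n\sum_{i=1}^n\sup_{x'\in\Delta_h^p(X_i)}G(x')\ge\frac\mu2\,\sn G.
    \end{align*}
\end{lemma}

One event serves all $G$, so $G$ may depend on the data. The second step takes $G=(\hat Y-\hat f)^2$. On $\mE$, every competitor $f$ then satisfies
\begin{align}
    \frac\mu2\,\sn{\hat f-\hat Y}^2\le R_n(\hat f)\le R_n(f)\le\sn{f-\hat Y}^2. \label{ineq:chain}
\end{align}
Thus $\hat f$ is a best uniform approximation of $\hat Y$ in the class, up to the factor $\sqrt{2/\mu}$. The triangle inequality replaces $\hat Y$ by $f^*$, and off $\mE$ the error is at most $2B$.

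It remains to insert the approximation rate $(WL)^{-2\beta/d}$. This deterministic fact is the only external input, and it is external in \cite{Ima23} too. It cannot be avoided, because \eqref{ineq:original} with $\hat Y=f^*$ and $n\to\infty$ implies it.

\section{Applications}\label{sec:applications}

\subsection{Extension to General Loss Function}

Let $\tilde f$ be defined as in \eqref{def:fhat}, with $\ell(\hat Y(x'),f(x'))$ in place of the squared difference. We suppose that, for some $q\ge1$ and $0<c_\ell\le C_\ell$,
\begin{align}
    c_\ell|y-z|^q\le\ell(y,z)\le C_\ell|y-z|^q\qquad\text{for all }y,z\in\R. \label{ineq:loss}
\end{align}
This includes the absolute and quantile losses. It also includes every loss satisfying \cite[Assumption 4]{Ima23}. Indeed, such a loss obeys the lower bound and is at most $C_\ell|y-z|$, which forces $q=1$ on letting $|y-z|\to\infty$.

\begin{proposition}\label{prop:loss}
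    In the setting of Theorem \ref{thm:main}, suppose that \eqref{ineq:loss} holds. Then
    \begin{align*}
        \Ep\bigl[\sn{\tilde f-f^*}^2\bigr]\le C_{c_X,d,B,\beta,\ell}\,h^{-2d/q}\bigl((WL)^{-4\beta/d}+\zeta_n^2\bigr)+4B^2\mu^{-1}e^{-n\mu/8}.
    \end{align*}
\end{proposition}

Hence Corollary \ref{cor:rate} also holds for $\tilde f$. By comparison, \cite[Proposition 6]{Ima23} gives the rate $n^{-\beta/(q(\beta+d))}$ up to logarithms and requires $\hat Y$ to be independent of the sample.

\subsection{Heterogeneous Smoothness with Besov Space}

Let $\mB_{a,b}^\beta$ be the Besov space on $[0,1]^d$ with smoothness $\beta$, integrability index $a$ and fine index $b$, normed as in \cite[Section 2]{Yan25}. The next result is a counterpart of \cite[Proposition 7]{Ima23} for networks with no constraint on sparsity or on the size of the weights.

\begin{proposition}\label{prop:besov}
    Let $a,b\in[1,\infty]$ and $\beta>d/a$. In place of Assumption \ref{asmp:holder}, suppose that $f^*$ is continuous, $\sn{f^*}\le B$ and $\|f^*\|_{\mB_{a,b}^\beta}\le B$. Then Theorem \ref{thm:main} remains true, with $L_0$, $W_0$ and the constant depending also on $a$ and $b$.
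\end{proposition}

\section{Conclusion and Discussion}\label{sec:conclusion}

The bound \eqref{ineq:original} holds because, with high probability, the training criterion \eqref{def:fhat} is the squared sup-norm distance to $\hat Y$ up to a factor of order $h^d$. In this analysis the noise is handled entirely by the preprocessing, and the network only has to approximate well. For the same reason, the argument does not yield sup-norm convergence for training on raw noisy outputs, which is studied in \cite{Pen26a,Pen26b}.

\appendix

\section{Proof for Main Result in Section \ref{sec:main}}\label{app:main}

We prove a bound for an arbitrary bounded class and then specialize it to networks.

\begin{proposition}\label{prop:oracle}
    Suppose that Assumptions \ref{asmp:density} and \ref{asmp:preprocess} hold and $\sn{f^*}\le B$. Let $\mF$ be any class of continuous functions bounded by $B$ in absolute value, let $\hat f$ minimize $R_n$ over $\mF$, and put $\Phi=\inf_{f\in\mF}\sn{f-f^*}$. Then, for every $n\ge1$,
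    \begin{align*}
        \Ep\bigl[\sn{\hat f-f^*}^2\bigr]\le\mu^{-1}\bigl(10\Phi^2+10\zeta_n^2+4B^2e^{-n\mu/8}\bigr).
    \end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
    Put $Z=\sn{\hat Y-f^*}$ and $\kappa=\sqrt{2/\mu}\ge1$. On the event $\mE$ of Lemma \ref{lem:count}, the chain \eqref{ineq:chain} holds for all $f\in\mF$. Its first inequality is the lemma, its second is the minimality of $\hat f$, and its third bounds each local supremum by the global one. Since $\inf_{f\in\mF}\sn{f-\hat Y}\le\Phi+Z$, on $\mE$ we have
    \begin{align*}
        \sn{\hat f-f^*}\le\sn{\hat f-\hat Y}+Z\le\kappa(\Phi+Z)+Z\le\kappa(\Phi+2Z).
    \end{align*}
    On $\mE^c$ we use $\sn{\hat f-f^*}\le2B$. As $(\Phi+2Z)^2\le5(\Phi^2+Z^2)$, it follows that
    \begin{align}
        \Ep\bigl[\sn{\hat f-f^*}^2\bigr]\le5\kappa^2(\Phi^2+\zeta_n^2)+4B^2\,\Pr(\mE^c), \label{ineq:kappa}
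    \end{align}
    and the bound on $\Pr(\mE^c)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
    Partition $[0,1]^d$ into cubes of side $1/k$, where $k=\lceil d/h\rceil\le2d/h$. Each cube $Q$ has $\ell_p$-diameter at most $d/k\le h$ and probability $P_X(Q)\ge c_Xk^{-d}\ge\mu$. In particular, there are at most $1/\mu$ cubes. Let $N_Q$ be the number of indices $i$ with $X_i\in Q$, and let $\mE$ be the event that $N_Q\ge n\mu/2$ for every $Q$. Markov's inequality for $e^{-N_Q}$ gives
    \begin{align*}
        \Pr(N_Q<n\mu/2)\le e^{n\mu/2}\bigl(1-(1-e^{-1})\mu\bigr)^n\le e^{-(1/2-1/e)n\mu}\le e^{-n\mu/8}.
    \end{align*}
    Summing over the cubes yields $\Pr(\mE^c)\le\mu^{-1}e^{-n\mu/8}$.

    Now suppose that $\mE$ occurs. Take any $x\in[0,1]^d$, and let $Q$ be its cube. Whenever $X_i\in Q$ we have $x\in\Delta_h^p(X_i)$. Since $G\ge0$,
    \begin{align*}
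        \frac1n\sum_{i=1}^n\sup_{x'\in\Delta_h^p(X_i)}G(x')\ge\frac{N_Q}{n}\,G(x)\ge\frac\mu2\,G(x).
    \end{align*}
    Taking the supremum over $x$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
    ReLU networks with one hidden layer are dense in $C([0,1]^d)$ \cite[Theorem 1]{LLPS93}. Composing them with the clipping map \eqref{def:clip} shows that $\Phi\to0$ for $\mF=\mF(3,W)$ as $W\to\infty$. So all three terms in Proposition \ref{prop:oracle} tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
    Recall that $\mu^{-1}=C_{c_X,d}\,h^{-d}$. If $n\mu\ge8\log n$, then $e^{-n\mu/8}\le1/n$, and \eqref{ineq:main} follows from Proposition \ref{prop:oracle} and the bound $\Phi\le C_{d,\beta}B(WL)^{-2\beta/d}$ of Lemma \ref{lem:approx}. If $n\mu<8\log n$, then the risk is at most $4B^2\le32B^2\mu^{-1}(\log n)/n$, and \eqref{ineq:main} holds again. Finally, \eqref{ineq:main} implies \eqref{ineq:original} because $(WL)^2\log(WL)\ge1$ and $h^{-d}\ge1$.
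\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
    The first two terms in \eqref{ineq:main} are $O(n^{-2\beta/(2\beta+d)})$.
\end{proof}

\section{Proof for Applications}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
    Apply Lemma \ref{lem:count} to $G=\ell(\hat Y,\tilde f)$. By \eqref{ineq:loss}, the chain \eqref{ineq:chain} becomes
    \begin{align*}
        \frac{\mu c_\ell}{2}\,\sn{\tilde f-\hat Y}^q\le C_\ell\sn{f-\hat Y}^q\qquad\text{on $\mE$, for all }f\in\mF(L,W).
    \end{align*}
    The proof of \eqref{ineq:kappa} therefore applies to $\tilde f$ with $\kappa=(2C_\ell/(c_\ell\mu))^{1/q}\ge1$. Lemma \ref{lem:approx} bounds $\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:besov}]
    In the proof of Theorem \ref{thm:main}, smoothness is used only to bound $\Phi$. The second paragraph of the proof of Lemma \ref{lem:approx} gives the same bound from the Besov case of Theorem \ref{thm:yang}.
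\end{proof}

\section{Supportive Result}\label{app:support}

For the approximation rate, \cite{Ima23} cites \cite{LSYZ21}, whose statement is for integer smoothness and has logarithmic factors in the width and depth. We quote a later version without these restrictions. Here $\mW^{\beta,\infty}$ is the Sobolev space on $[0,1]^d$. Its norm is at most a constant times the sum of the sup-norms of the weak derivatives of order up to $\lfloor\beta\rfloor$ and, for non-integer $\beta$, the $(\beta-\lfloor\beta\rfloor)$-H\"older seminorms of those of order $\lfloor\beta\rfloor$.

\begin{theorem}[Theorems 2.1 and 2.2 in \cite{Yan25}, sup-norm case]\label{thm:yang}
    Let $\mathcal X$ be $\mW^{\beta,\infty}$ with $\beta>0$, or $\mB_{a,b}^\beta$ with $a,b\in[1,\infty]$ and $\beta>d/a$. There are $W^*,D^*,C$, depending only on $d$ and the indices of $\mathcal X$, such that for all $W\ge W^*$, $D\ge D^*$ and continuous $f\in\mathcal X$,
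    \begin{align*}
        \inf_g\sn{g-f}\le C\|f\|_{\mathcal X}(WD)^{-2\beta/d},
    \end{align*}
    where $g$ ranges over the ReLU networks with $D$ hidden layers of width at most $W$.
\end{theorem}

The next lemma only translates this into the conventions of Section \ref{sec:setting}.

\begin{lemma}\label{lem:approx}
    Under Assumption \ref{asmp:holder}, for $W\ge W_0:=\max\{W^*,d,2\}$ and $L\ge L_0:=\max\{D^*+2,4\}$,
    \begin{align*}
        \inf_{f\in\mF(L,W)}\sn{f-f^*}\le C_{d,\beta}B\,(WL)^{-2\beta/d}.
    \end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
    The definition of $\mH^\beta$ bounds every term of the Sobolev norm except the sup-norms of the derivatives of order $\lfloor\beta\rfloor$ when $\beta\ge1$. Each of these is a first partial derivative of a function bounded by $B$. By the mean value theorem on a unit segment, its absolute value is at most $2B$ at some point. Its oscillation is at most $B$, so it is bounded by $3B$ everywhere. Bounded classical derivatives are weak derivatives, so $f^*$ is continuous with $\|f^*\|_{\mW^{\beta,\infty}}\le C_{d,\beta}B$.

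    Apply Theorem \ref{thm:yang} with $D=L-2\ge L/2$, and compose each network $g$ with
    \begin{align}
        T(t)=\sigma(t+B)-\sigma(t-B)-B, \label{def:clip}
    \end{align}
    the projection of $\R$ onto $[-B,B]$. This adds one hidden layer of width $2$, so $T\circ g\in\mF(L,W)$. Since $\sn{f^*}\le B$, we have $\sn{T\circ g-f^*}\le\sn{g-f^*}$.
\end{proof}

\end{document}
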